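# When Four Shots per Task Suffice: Meta-Regression with Nonparametric Heads under Noise and Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning tries to extract a shared representation from many small tasks. We determine how small the training tasks can be when each has its own input distribution, its own label noise and its own nonparametric head. Labels are bounded, and one representation in a given class $\Phi$ is assumed to determine the regression function of every task.

For representations with $R$ values and arbitrary heads, four examples per training task suffice for every accuracy. Three examples can carry no information, however many tasks are observed. With $4\le m\le R^{6/7}$ examples per task, the minimax number of tasks for small excess risk $\varepsilon$ is $\Theta\big(R^6\log|\Phi|/(m^7\varepsilon^8)\big)$. This holds when $|\Phi|\ge1/\varepsilon$ and the new task supplies between order $R/\varepsilon$ and order $\log|\Phi|/\varepsilon$ examples. The lower bound covers all learners, including those that output no representation.

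For Lipschitz heads on $[0,1]^k$, four examples still suffice for every $k$ if the true representation has a density with bounded average fourth power. Without a density condition, no fixed number suffices, already for $k=4$. For a shared linear index with nondecreasing Lipschitz links and bounded input covariance, two examples suffice, and a one-pass algorithm achieves this.

## 1 Introduction

Many applications provide a large number of related prediction tasks and only a few labels for each. A common remedy is to share a representation and fit a separate head on every task. In their analysis of C-Mixup, Yao et al. [1] model this with a shared index $\theta$ and an unknown nonlinear link $g_t$ for each task. They compare the labels of examples within a task, and argue for one constructed input distribution that mixing examples with close labels improves generalization to new tasks.

This model is hard for three reasons. The heads are nonparametric, so none of them can be estimated from a few examples. The labels are noisy, so no small sample refutes a wrong representation. Finally, real tasks have different inputs: in pose prediction, each task shows a different object. A feature can then be correlated with the label across tasks and be useless within each of them.

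We therefore ask: *how many examples must each training task contain before a shared representation can be learned at all, and how many tasks are then needed?*

Existing distribution-free guarantees with a fixed number of examples per task require noiseless labels [2, 3]. For halfspace heads on $\mathbb R^k$, Aliakbarpour et al. [2] need $k+2$ examples without noise, and their guarantee for noisy labels uses order $k\log(1/\varepsilon)/\varepsilon^2$. For noisy regression we find thresholds that depend neither on the accuracy nor on the number of parameters of a head.

| Heads | Condition on the inputs | Examples per training task | Theorems |
|---|---|---|---|
| Arbitrary, on $R\ge2$ values | none | 4 suffice, 3 do not | 1, 2 |
| Lipschitz on $[0,1]^k$ | average $L^4$ density bound | 4 suffice, 3 do not in general | 3, 2 |
| Lipschitz on $[0,1]^4$ | none | no fixed number suffices | 4 |
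| Nondecreasing Lipschitz link of a linear index | bounded covariance | 2 suffice, 1 does not | 5 |

Here "suffice" means that, after enough training tasks, a new task can be learned to any accuracy from a sample whose size does not depend on the class of representations. All rows assume bounded labels and a correctly specified class.

The method starts from the within-task label difference that C-Mixup uses to choose its pairs. The square of this difference confounds a wrong representation with noise. We instead multiply the label differences of two pairs that the candidate representation merges, and let a competing representation decide which pairs to multiply. In the first row of the table, this test uses the minimax number of tasks up to an absolute constant, in the range stated in the abstract.

## 2 Preliminaries

**Tasks and risk.** A task is a distribution $P$ on $\mathcal X\times[-1,1]$, with regression function $f_P(x)=\mathbb E_P[y\mid x]$. Binary labels are included. Tasks are drawn from an unknown distribution $\mathcal Q$.

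A *meta-learner* sees $M$ independent tasks, with $m$ i.i.d. examples ("shots") from each. Support and query examples both count toward $m$. It then sees $n$ examples from a new task $P\sim\mathcal Q$ and returns any function $\hat f$. Its risk is
$$\mathrm{Risk}=\mathbb E\,(\hat f(x)-f_P(x))^2,$$
where $x$ is a fresh input from $P$ and the expectation covers all randomness. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Representations.** A map $\varphi$ with countably many values partitions $\mathcal X$ into cells $A$. For a fixed task write $f=f_P$ and
$$f_A=\mathbb E_P[f\mid A],\qquad e_A=\mathbb E_P[(f-f_A)^2\mathbf 1_A],\qquad e_P(\varphi)=\sum_Ae_A .$$
Since $|f|\le1$, we have $e_A\le P(A)$. Put $e(\varphi)=\mathbb E_{P\sim\mathcal Q}\,e_P(\varphi)$. We call $\mathcal Q$ *realizable* by $\Phi$ if $e(\varphi^*)=0$ for some $\varphi^*\in\Phi$. This restricts neither the input distributions nor the noise.

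**Adaptation.** Given $\varphi$, predict on each cell by the mean label of the new examples in it, and by $0$ if there are none. With $N$ examples in a cell, the mean squared error for $f_A$ is at most $\min\{1,2/(N+1)\}$. Also $\mathbb E(N+1)^{-1}\le 1/(nP(A))$. Hence
$$\mathrm{Risk}\le e(\varphi)+\mathbb E\sum_A\min\{P(A),2/n\}.\tag{1}$$
For $R$ cells, the last term is at most $2R/n$.

## 3 The Cross-Difference Test

Let $A_i$ be the cell of $\varphi$ that contains $x_i$. If the noise variance equals $\sigma^2$ at every input of every task, two examples from one task satisfy
$$\mathbb E[(y_1-y_2)^2\mid A_1=A_2]=2\sigma^2+2\,\frac{\mathbb E\sum_AP(A)e_A}{\mathbb E\sum_AP(A)^2}.$$
In that case the label distance of C-Mixup, averaged over merged pairs, is minimized exactly by the correct representations. When the variance is not constant, a wrong representation can win by merging pairs with little noise.

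To remove the noise term, take a challenger $\psi$ with cells $B$, and let $B_i$ be the cell that contains $x_i$. Define
$$T=(y_1-y_2)(y_3-y_4)\,\mathbf 1\{A_1=A_2,\ A_3=A_4,\ B_1=B_3\}.\tag{2}$$
Its mean on a task is $\sum_Bc_B^2$, where $c_B=\mathbb E_P[(y_1-y_2)\mathbf 1\{A_1=A_2,B_1=B\}]$. Every $c_B$ vanishes when $\varphi$ is correct. Because the mean is a sum of squares, evidence from different tasks cannot cancel.

For general $m\ge4$, let $q=\lfloor(m+1)/5\rfloor$. From each task take disjoint sets of examples $I_0,\dots,I_4$, with $|I_0|=q-1$ and the others of size $q$. For a set $E\subset\mathcal X$, let $N_E$ count the inputs of $I_0$ in $E$, and put $w_E=1/(1+N_E)$. Define
$$U_B=\sum_{i\in I_1,\,j\in I_2}w_{A_i}(y_i-y_j)\mathbf 1\{A_i=A_j,\ B_i=B\},\qquad T=\sum_Bw_BU_BU'_B,\tag{3}$$
where $U'_B$ is computed in the same way from $I_3,I_4$. For $q=1$ this is (2).

> **Algorithm 1: Meta-training with the cross-difference test**
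>
> **Input:** a class $\Phi$ of maps into $[R]$, an accuracy $\varepsilon$, and $J$ groups of $G$ tasks.
> 1. Set $\tau=Gq^4\varepsilon^4/(32(R+q)^3)$.
> 2. For each $\varphi,\psi\in\Phi$ and each group, sum (3) over the tasks of the group.
> 3. Say that $\psi$ *refutes* $\varphi$ if the sum exceeds $\tau$ in more than half of the groups.
> 4. Return an unrefuted $\hat\varphi$, or any member of $\Phi$ if there is none.

## 4 Theoretical Analysis

We treat finite-valued representations first, then Lipschitz heads, and then monotone links. All proofs are in Appendix A.

### 4.1 Task Generalization with Arbitrary Heads

**Theorem 1.** *Let $\Phi$ be a finite class of maps $\mathcal X\to[R]$, let $\mathcal Q$ be realizable by $\Phi$, and let $m\ge4$ and $\varepsilon,\delta\in(0,1)$. If*
$$M\ge C\Big(\frac1\varepsilon+\frac{(R+m)^6}{m^7\varepsilon^8}\Big)\log\frac{2|\Phi|}\delta,$$
*then Algorithm 1, with suitable $G$ and $J$, gives $e(\hat\varphi)\le\varepsilon$ with probability at least $1-\delta$. The resulting risk is at most $\varepsilon+\delta+2R/n$.*

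The next theorem shows that neither the four shots nor the exponents can be improved. It applies to every meta-learner, and hence to every augmentation of the observed data, including MetaMix [12] and C-Mixup.

**Theorem 2.** *Let $d$ exceed an absolute constant.*

*(a) There is a class of $d$ two-valued maps with the following property. If $m\le3$ and $n\le c\log d$, then for every $M$ and every meta-learner, some realizable $\mathcal Q$ gives risk above $10^{-3}$. The same holds for the coordinate maps on $[0,1]^d$, using only tasks whose heads are 2-Lipschitz and monotone in a task-dependent direction, and whose coordinates have densities at most 3.*

*(b) Let $4\le m\le R$ and $\varepsilon\le1/4000$. There is a class of $d$ maps into $[R]$ with the following property. If*
$$n\le\frac{c\log d}\varepsilon\qquad\text{and}\qquad M\le\frac{cR^6\log d}{m^7\varepsilon^8},$$
*then for every meta-learner, some realizable $\mathcal Q$ gives risk above $\varepsilon$.*

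Let $M^*$ be the least number of tasks with which every class of $d$ maps into $[R]$ can be meta-learned to risk $\varepsilon$ under all realizable $\mathcal Q$. Theorem 2(b) and Theorem 1, applied with $\varepsilon/3$ in place of both $\varepsilon$ and $\delta$, determine it.

**Corollary.** *If $4\le m\le R^{6/7}$, $\varepsilon\le1/4000$, $d\ge1/\varepsilon$ and $6R/\varepsilon\le n\le c\log d/\varepsilon$, then*
$$M^*\asymp\frac{R^6\log d}{m^7\varepsilon^8},$$
*with absolute constants.*

The range of $n$ runs from the cost of fitting one head to the cost of selecting the representation on the new task alone. In this regime, doubling the number of shots divides the rate by $2^7$.

### 4.2 Task Generalization with Lipschitz Heads

Now let $\Phi$ consist of maps into $[0,1]^k$, equipped with the maximum norm. Assume that, for some $\varphi^*\in\Phi$, almost every task has $f_P=g_P\circ\varphi^*$, where $g_P:[0,1]^k\to[-1,1]$ is $L$-Lipschitz and $L\ge1$. Let $\mathcal N(h)$ be the size of a smallest $h$-net of $\Phi$ in the uniform norm. For bounded linear maps on a bounded subset of $\mathbb R^d$, $\log\mathcal N(h)$ is of order $dk$ up to a logarithm.

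**Theorem 3.** *Suppose also that $\varphi^*(x)$ has a density $p_P$ under almost every task, and that $\mathbb E_{P\sim\mathcal Q}\int p_P^4\le\kappa$. For $\varepsilon,\delta\in(0,1)$, put*
$$\kappa'=3^{4k}\kappa,\qquad h=1/\lceil48L\sqrt{\kappa'}/\varepsilon^2\rceil,\qquad R=h^{-k}.$$
*With $m=4$ and $M\ge C\kappa'R^3\varepsilon^{-8}\log(2\mathcal N(h)/\delta)$, a meta-learner that knows $L$ and $\kappa$ has risk at most $\varepsilon+\delta+2R/n$.*

For fixed $k,L,\kappa$, the number of tasks is $O(\varepsilon^{-6k-8}\log(2\mathcal N(h)/\delta))$. We do not claim that this exponent is optimal. The densities need not be smooth or bounded below, and different tasks may have disjoint supports. Some condition on them is necessary.

**Theorem 4.** *For every $m$ there is $\varepsilon_m>0$ with the following property. For every $d$ there is a class of $d$ affine maps into $[0,1]^4$ such that, for every $M$ and every meta-learner, some task distribution with 2-Lipschitz heads on one of these maps gives risk at least $\varepsilon_m(1-2^n/d)$.*

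The reason is that a diffuse task rarely produces nearby examples. Tasks concentrated on a few points produce them often, and a suitable mixture of such tasks cancels the evidence exactly.

### 4.3 Task Generalization with Monotone Links

We return to the shared index and task-specific increasing links of [1], with the links acting on the observed input.

**Theorem 5.** *Suppose that $f_P(x)=g_P(\theta^\top x)$ for a unit vector $\theta\in\mathbb R^d$, that every $g_P$ is nondecreasing and $L$-Lipschitz with $L\ge1$, and that $\mathbb E_{P\sim\mathcal Q}\mathrm{Cov}_P(x)\preceq I$. Let $\varepsilon\in(0,1)$. With*
$$m=2,\qquad M\ge CdL^6/\varepsilon^{10},\qquad n\ge CL^2/\varepsilon^4,$$
*a one-pass algorithm using $O(d)$ arithmetic operations per training task has risk at most $\varepsilon$.*

*With $m=1$ and any $M$, every meta-learner has risk at least $(1-2^n/d)/2$ on some such $\mathcal Q$.*

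A common direction of monotonicity fixes the sign of the evidence from each task, so there is no need to square it. By Theorem 2(a), even three shots fail when the direction varies between tasks.

## 5 Related Work

**Mixup and Task Augmentation.** MetaMix [12] and C-Mixup [1] interpolate examples within a task. We take from [1] the model with task-specific links and the use of within-task label comparisons. That work compares three mixing rules on one distribution. Our results concern the limits of all procedures.

**Meta-Learning with Few Examples.** General uniform convergence bounds go back to [6, 7]. For linear heads and a common isotropic design, moment methods work with a constant number of examples per task [8]. Sharp rates for shared subspaces appear in [9, 10]. Zhang et al. [11] allow non-identical covariates with linear heads.

The closest works are [2, 3], which obtain fixed task sizes for noiseless classification from small samples that no head can fit. The noisy guarantee of [2] is agnostic and uses the zero-one loss, whereas ours assume a correct conditional mean and use the squared loss.

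**Conditional Independence Testing.** Our techniques owe most to Canonne et al. [4]. They estimate a squared $2\times2$ determinant from four samples in a stratum. Their lower bound matches three moments and hides light strata among heavy ones. We use that scheme in Theorem 2(b), whose exponents correspond to their rate $s^{6/7}/\varepsilon^{8/7}$ for $s=MR$ strata. The weights in (3) adapt the flattening of [5].

Their bound for larger alphabets would cost a further factor $R^2$ here. Statistic (2) avoids this loss because its two pairs need not share a cell of $\varphi$, and one of the challengers is itself correct. We also hide the signal among $d$ coordinates, which turns a testing bound into a bound on every predictor. Binning for continuous conditioning variables is studied in [13], and Theorem 4 is in the spirit of the impossibility result of [14].

**Monotone Single Index Models.** Differencing within a unit is classical in panel data [15, 16]. The update behind Theorem 5 combines it with the monotonicity inequality of the Isotron [17] and with gradients restricted to a band, as used for noisy halfspaces [18].

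## 6 Conclusion

In a correctly specified model, four noisy examples per task are necessary and sufficient for meta-learning with arbitrary heads on a finite-valued representation. We found the minimax number of tasks when $m\le R^{6/7}$ and the new task is too small to be learned alone. The threshold of four extends to Lipschitz heads under a density condition, and falls to two for increasing links of a linear index.

The learners of Theorems 1 and 3 enumerate the class or a net of it, so they are not efficient in general. We leave open the optimal exponent in Theorem 3, the minimax rate for larger $m$, and the general measurement error model of [1].

## Appendix A: Detailed Proofs

Lemmas are stated where they are used and proved in Section A.6.

### A.1 Proof of Theorem 1

**Lemma 1.** *Fix a task $P$ and maps $\varphi,\psi$ into $[R]$. For $T$ in (3), let $\mu=\mathbb E_P[T\mid I_0]$. Then:*

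1. *If $e_P(\varphi)=0$, then $\mu=0$.*
2. *If $e_P(\psi)=0$, then $\mu\ge q^4e_P(\varphi)^4/(R+q)^3$.*
3. *We have $\mathrm{Var}_P(T\mid I_0)\le W+2\mu\sqrt W$, where $W\ge0$ is determined by $P$ and $I_0$, and $\mathbb E_PW\le Cq$.*

Take $G=\lceil C_1(1/\varepsilon+(R+q)^6/(q^7\varepsilon^8))\rceil$ with $C_1$ a large absolute constant. Then $Gq/\tau^2\le1024/C_1$. For one group, let $\bar T,\bar\mu,\bar W$ be the sums of $T,\mu,W$ over its tasks. Conditionally on the tasks and their sets $I_0$, the sum $\bar T$ has mean $\bar\mu$ and variance at most $\bar W+2\bar\mu\sqrt{\bar W}$.

**Step 1: the correct representation survives.** Let $\varphi=\varphi^*$ and let $\psi$ be arbitrary. Then $\bar\mu=0$, so Chebyshev's inequality gives $\Pr(\bar T>\tau)\le CGq/\tau^2\le1/8$.

**Step 2: a bad representation is refuted.** Let $e(\varphi)>\varepsilon$ and $\psi=\varphi^*$. The variable $e_P(\varphi)\in[0,1]$ has variance at most its mean. Its group average is therefore at least $\varepsilon/2$, except with probability $4/(G\varepsilon)$. On that event, Lemma 1 and convexity give $\bar\mu\ge2\tau$.

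By Markov's inequality, $\bar W\le10^{-6}\tau^2$ except with probability $10^6CGq/\tau^2$. When both events hold, Chebyshev's inequality bounds the conditional probability of $\bar T\le\tau$ by
$$4\big(\bar W+2\bar\mu\sqrt{\bar W}\big)/\bar\mu^2<0.005 .$$
For large $C_1$, it follows that $\Pr(\bar T\le\tau)\le1/8$.

**Step 3: majority vote.** Take $J=\lceil4\log(2|\Phi|/\delta)\rceil$. By Hoeffding's inequality, each vote from Steps 1 and 2 is wrong with probability at most $e^{-J/4}$. There are at most $2|\Phi|$ such votes. With probability at least $1-\delta$, therefore, $\varphi^*$ is unrefuted and every $\varphi$ with $e(\varphi)>\varepsilon$ is refuted.

Since $m/8\le q\le m$, the number $GJ$ of tasks is within the stated bound. The risk bound follows from (1) and $e(\hat\varphi)\le1$. ∎

### A.2 Proof of Theorem 2

We first define two random distributions on $(u,y)\in\{\pm1\}^d\times\{\pm1\}$. Let $\nu$ give mass $1/2$ to $0$ and mass $1/4$ to each of $\pm1/2$.

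* **Null block.** Draw $\alpha_1,\dots,\alpha_d,\beta$ independently from $\nu$. The variables $u_1,\dots,u_d,y$ are independent with these means.
* **Active block with coordinate $\theta\in[d]$.** Generate the coordinates $j\ne\theta$ as in a null block, independently of everything else. Give $(u_\theta,y)$ the mass function $(1+\alpha_\theta u_\theta+\beta y+\gamma u_\theta y)/4$. Here, for independent uniform signs $s,s'$,
$$(\alpha_\theta,\beta,\gamma)=\begin{cases}(0,0,0)&\text{with probability }1/2,\\(s/2,\ s'/2,\ ss'/4)&\text{with probability }1/4,\\(s/2,\ s'/2,\ 0)&\text{with probability }1/4.\end{cases}$$

Let $D^0_N$ and $D^\theta_N$ be the laws of $N$ examples from one null block and one active block, averaged over the block's parameters.

**Lemma 2.** *We have $D^\theta_N=D^0_N$ for $N\le3$, and $\chi^2(D^\theta_N\|D^0_N)\le4^{N+1}$ for all $N$.*

An input is $x=(a,u)$, where $a$ indexes finitely many blocks. The class consists of the maps $\varphi_j(a,u)=(a,u_j)$. A task from $\mathcal Q_\theta$ is generated in two stages. First draw block masses $p_a$ and a set of active blocks, from a law that does not depend on $\theta$. Then generate the blocks independently, using coordinate $\theta$ in the active ones. We have $e(\varphi_\theta)=0$. Let $\ell$ be the total active mass.

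**Lemma 3.** *Suppose that $\ell\le\eta$ almost surely and $\mathbb E\ell\ge\eta/6$. Let $\theta$ be uniform on $[d]$ and let $\mathcal D$ be the meta-training data. If $d$ is large and $I(\theta;\mathcal D)+n\eta\le c\log d$, then every meta-learner has average risk above $\eta/1000$.*

**Step 1: part (a).** Use a single active block, so that $\eta=1$. By Lemma 2, $I(\theta;\mathcal D)=0$, and Lemma 3 applies.

For the continuous version, replace $u_j$ by $(1+u_jv_j)/2$, where the $v_j$ are independent and uniform on $[1/2,1]$. Each coordinate has density at most 3 on $[0,1/4]\cup[3/4,1]$. The two values of $\mathbb E[y\mid u_\theta]$ differ by at most $2/3$, so linear interpolation across the gap gives a monotone 2-Lipschitz head. A learner for this version yields one for the binary version with no larger risk: simulate $v$ in the data and average the prediction over $v$.

**Step 2: the masses for part (b).** Put $\eta=1000\varepsilon\le1/4$ and $K=\lfloor R/2\rfloor-1\ge R/6$. Use one null block of intensity $2m$ and $K$ further blocks. Independently, each of the latter is null with intensity 1 with probability $\rho=m/(2R)\le1/2$. Otherwise it is active with intensity $\lambda=2\eta m/K\le3$. Let $\Lambda$ be the total intensity, and let the masses be the intensities divided by $\Lambda$.

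In an auxiliary experiment, draw from each block a Poisson number of examples with mean equal to its intensity. Let $E$ be the event that there are at least $m$ examples in all. Since $\Lambda\ge2m$ and $m\ge4$, the probability of $E$ is at least $1/2$ for every choice of intensities.

Define $\mathcal Q_\theta$ as the law of the task given $E$. This conditioning changes only the first stage of the construction, and does so in the same way for every $\theta$.

We have $\ell\le K\lambda/(2m)=\eta$. Before conditioning, $\mathbb E[\Lambda\mid a\text{ active}]\le2m+K\rho+K\lambda\le3m$. Jensen's inequality then gives $\mathbb E\ell\ge(K/2)\lambda/(3m)=\eta/3$. After conditioning, $\mathbb E\ell\ge\eta/6$.

**Step 3: the information in one task.** Compare the auxiliary experiment with the one in which all blocks are null and the intensities have the same law. Put
$$a_N=(1-\rho)e^{-\lambda}\lambda^N/N!,\qquad b_N=\rho e^{-1}/N! .$$
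By Lemma 2, the $\chi^2$ divergence for each of the $K$ blocks is
$$\sum_{N\ge4}\frac{a_N^2}{a_N+b_N}\chi^2(D_N^\theta\|D_N^0)\le\frac{4e}\rho\sum_{N\ge4}\frac{(4\lambda^2)^N}{N!}\le\frac{C\lambda^8}\rho .$$
The blocks are independent, so the Kullback–Leibler divergence is at most $CK\lambda^8/\rho\le C\eta^8m^7/R^6$.

The event $E$ has the same probability in both experiments. By the chain rule, conditioning on it at most doubles the divergence. Given $E$, a uniformly chosen ordered subsample of size $m$ is distributed as $m$ shots from a task drawn from $\mathcal Q_\theta$. Data processing therefore gives
$$I(\theta;\mathcal D)\le CM\eta^8m^7/R^6 .$$
Lemma 3 now proves part (b). ∎

### A.3 Proof of Theorem 3

Fix an $h$-net of $\Phi$, and let $\varphi^\circ$ be a member within $h$ of $\varphi^*$. Identify each member of the net with the partition induced by the grid of $R$ cubes of side $h$. On a cell of $\varphi^\circ$, each $f_P$ varies by at most
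$$b=3Lh\le\varepsilon^2/(16\sqrt{\kappa'}).$$

**Step 1: discard concentrated representations.** Let
$$\Gamma(\varphi)=\mathbb E\sum_AP(A)^4=\Pr(A_1=A_2=A_3=A_4).$$
On a cell of $\varphi^\circ$, the point $\varphi^*(x)$ lies in the concentric cube of side $3h$. Almost every point lies in at most $3^k$ of these larger cubes. Hölder's inequality gives $\Gamma(\varphi^\circ)\le\Gamma_0:=\kappa'/R^3$.

Keep $\varphi$ if the empirical frequency of $A_1=\dots=A_4$ is at most $2\Gamma_0$. Since $\kappa'\ge1$, we have $M\Gamma_0\ge C\log(2\mathcal N(h)/\delta)$. By Chernoff's bound, with probability at least $1-\delta/2$ we keep $\varphi^\circ$ and discard every $\varphi$ with $\Gamma(\varphi)>4\Gamma_0$.

**Step 2: the correct representation.** From now on, let $\Gamma(\varphi),\Gamma(\psi)\le4\Gamma_0$, and let $T$ be given by (2). On one task, the event in (2) has probability
$$\sum_B\big(\mathbb E_P[P(A_1)\mathbf 1\{B_1=B\}]\big)^2\le\mathbb E_P[P(A_1)^2P(B_1)]\le\tfrac23\sum_AP(A)^4+\tfrac13\sum_BP(B)^4 .$$
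Its average over tasks is at most $4\Gamma_0$. Hence $\mathbb ET^2\le64\Gamma_0$.

If $\varphi=\varphi^\circ$, then $|c_B|\le b\,\mathbb E_P[P(A_1)\mathbf 1\{B_1=B\}]$. Therefore
$$\mathbb ET\le4b^2\Gamma_0\le\varepsilon^4/(64R^3).$$

**Step 3: a bad representation.** Let $e(\varphi)>\varepsilon$ and $\psi=\varphi^\circ$. Let $\bar f$ equal $f_B$ on each cell $B$, so that $|\bar f-f|\le b$. Then
$$\sum_Bf_Bc_B=\sum_AP(A)\,\mathbb E_P[(f-f_A)\bar f\,\mathbf 1_A]\ge\sum_AP(A)\Big(e_A-b\sqrt{P(A)e_A}\Big)\ge\frac12\sum_AP(A)e_A-\frac{b^2}2\sum_AP(A)^2 .$$
We have $\sum_AP(A)e_A\ge\sum_Ae_A^2\ge e_P(\varphi)^2/R$. Also $\mathbb E\sum_AP(A)^2\le\sqrt{R\,\Gamma(\varphi)}\le2\sqrt{\kappa'}/R$. Thus $\mathbb E\sum_Bf_Bc_B\ge\varepsilon^2/(4R)$. As $\sum_Bf_B^2\le R$, the Cauchy–Schwarz inequality gives
$$\mathbb ET=\mathbb E\sum_Bc_B^2\ge\varepsilon^4/(16R^3).$$

**Step 4: selection.** Return a kept $\varphi$ for which the empirical mean of $T$ is at most $\varepsilon^4/(32R^3)$ against every kept $\psi$. If there is none, return any member of the net.

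Apply Bernstein's inequality, with $|T|\le4$ and $\mathbb ET^2\le64\Gamma_0$, to the deterministic set of pairs considered in Step 2. With probability at least $1-\delta/2$, all their empirical means are within $\varepsilon^4/(64R^3)$ of their expectations. Together with Step 1, this shows that $\varphi^\circ$ qualifies and no $\varphi$ with $e(\varphi)>\varepsilon$ does. Now apply (1). ∎

### A.4 Proof of Theorem 4

**Lemma 4.** *Let $\theta$ be uniform on $[d]$, let $u$ be uniform on $\{\pm1\}^d$, and let $y=u_\theta$. Every predictor built from $n$ examples and independent side information has average risk at least $1-2^n/d$.*

We may assume $m\ge2$. Take $x=(a,u)\in[0,1]^3\times\{\pm1\}^d$ and $\varphi_j(x)=(a,(1+u_j)/2)$. Let $P_\theta$ be the task with uniform $x$ and $y=u_\theta$. We place $P_\theta$ inside a mixture whose $m$-shot law does not depend on $\theta$.

**Step 1: auxiliary tasks.** Draw $x_1,\dots,x_m$ uniformly and independently, and draw uniform signs $s_1,\dots,s_m$. Put $r_i=\min_{j\ne i}\|a_i-a_j\|_\infty\in(0,1]$. Let $\nu_i$ be the distribution with input $x_i$ and a label in $\{\pm1\}$ of mean $s_ir_i$. For nonempty $S\subset[m]$, put $P_S=|S|^{-1}\sum_{i\in S}\nu_i$.

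Since $|s_ir_i-s_jr_j|\le2\|a_i-a_j\|_\infty$, the regression function of $P_S$ extends to a 2-Lipschitz function of $a$ with values in $[-1,1]$. So $P_S$ has an admissible head on every $\varphi_j$.

**Step 2: a signed representation.** Inclusion–exclusion gives the polarization identity
$$\sum_S(-1)^{m-|S|}|S|^mP_S^{\otimes m}=\sum_{\pi}\nu_{\pi(1)}\otimes\dots\otimes\nu_{\pi(m)},$$
where $\pi$ ranges over permutations of $[m]$. For $y,y'\in\{\pm1\}$,
$$\mathbb E_{s_i}\Big[\Big(1+\frac{s_iy}{r_i}\Big)\frac{1+s_ir_iy'}2\Big]=\mathbf 1\{y=y'\}.$$
Define $H_\theta=(-1)^{m-|S|}|S|^m\prod_i(1+s_iu_{i,\theta}/r_i)$. Averaging first over $s$ and then over $x$ gives
$$\mathbb E_{x,s}\sum_SH_\theta\,P_S^{\otimes m}=m!\,P_\theta^{\otimes m}.\tag{4}$$

**Step 3: integrability.** We have $|H_\theta|\le H:=(2m)^m\prod_ir_i^{-1}$. Almost surely all pairwise distances are distinct. The directed nearest neighbor graph then has only cycles of length two. Its undirected version is thus a forest, in which each edge is used at most twice. Hence
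$$\prod_ir_i^{-1}\le\sum_{\text{forests }F}\ \prod_{\{i,j\}\in F}\|a_i-a_j\|_\infty^{-2}.$$
In dimension three, $\sup_a\int_{[0,1]^3}\|a-a'\|_\infty^{-2}\,da'<\infty$. Integrating out the leaves one at a time shows that $Z=\mathbb E_{x,s}\sum_SH$ is finite. It depends only on $m$. This also justifies the averaging in (4).

**Step 4: the mixture.** Let $\mathcal Q_\theta$ give weight $m!/Z$ to $P_\theta$. Give the tasks $P_S$ the nonnegative density $(H-H_\theta)/Z$ with respect to the law of $(x,s)$ and counting measure on $S$. Taking total masses in (4) shows that $\mathcal Q_\theta$ is a probability distribution.

By (4), its $m$-shot law is $Z^{-1}\mathbb E_{x,s}\sum_SHP_S^{\otimes m}$, which does not depend on $\theta$. The new task equals $P_\theta$ with probability $\varepsilon_m=m!/Z$. On that event, Lemma 4 applies. ∎

### A.5 Proof of Theorem 5

Put $h=\varepsilon^{5/2}/(144L^2)$ and $\zeta=Lh^2/(8d)$. For a unit vector $w$, let $\varphi_w(x)=\lfloor w^\top x/h\rfloor$. Start from any unit vector. On each training task, compute
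$$V=(y_1-y_2)(x_1-x_2)\mathbf 1\{\varphi_w(x_1)=\varphi_w(x_2)\},\qquad V_\perp=V-(w^\top V)w,$$
and replace $w$ by $w'=(w+\zeta V_\perp)/\|w+\zeta V_\perp\|$. Let $\hat w$ be the vector used at a uniformly chosen step, and adapt with $\varphi_{\hat w}$.

**Step 1: progress.** For fixed $w$, let
$$S(w)=\mathbb E[(f(x_1)-f(x_2))^2\mathbf 1\{A_1=A_2\}]=2\,\mathbb E\sum_AP(A)e_A .$$
Monotonicity and the Lipschitz bound give $\mathbb E\,\theta^\top V\ge S/L$. Within a cell, $|w^\top(x_1-x_2)|\le h$, so $|\mathbb E\,w^\top V|\le h\sqrt S$. Therefore
$$\mathbb E\,\theta^\top V_\perp\ge S/L-h\sqrt S\ge S/(2L)-Lh^2/2 .$$
Normalization moves $w+\zeta V_\perp$ by at most $\zeta^2\|V\|^2/2$, and $\mathbb E\|V\|^2\le8d$. Thus
$$\mathbb E\,\theta^\top w'-\theta^\top w\ge\zeta\big(S(w)/(2L)-Lh^2/2-4\zeta d\big).$$
The total increase of $\theta^\top w$ is at most 2. Summing over $M\ge32d/(L^2h^4)$ steps yields
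$$\mathbb E\,S(\hat w)\le L^2h^2+8L\zeta d+4L/(\zeta M)\le3L^2h^2 .$$

**Step 2: risk.** Call a cell *central* for a task if its interval contains a point within $2/\sqrt\varepsilon$ of $\mathbb E_P\,w^\top x$. There are at most $R=6/(h\sqrt\varepsilon)$ central cells. By Chebyshev's inequality, the other cells have total mass at most $\varepsilon/4$ on average over tasks.

Using $e_A\le P(A)$, the Cauchy–Schwarz inequality on the central cells, and Jensen's inequality over tasks, we get
$$S(w)\ge2\,(e(\varphi_w)-\varepsilon/4)_+^2/R .$$
Hence $\mathbb E\,e(\varphi_{\hat w})\le\varepsilon/4+\sqrt{3RL^2h^2/2}=\varepsilon/2$. By (1), the risk is at most $\varepsilon/2+\varepsilon/4+2R/n$. This is at most $\varepsilon$ when $n\ge8R/\varepsilon=6912L^2/\varepsilon^4$.

**Step 3: one shot.** Fix a coordinate $j$. With probability $1/2$, use the task with $x$ uniform on $\{\pm1\}^d$ and $y=x_j$. Otherwise draw a uniform sign $s$, and use the task with $x$ uniform given $x_j=s$ and constant label $y=-s$. These tasks satisfy the assumptions, with $\theta$ the $j$th coordinate vector. A single example is uniform on $\{\pm1\}^{d+1}$ for every $j$. Lemma 4 gives the lower bound. ∎

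### A.6 Proofs of Lemmas

**Proof of Lemma 1.** Condition on $I_0$. The vectors $U,U'$ are independent, with a common covariance $\Sigma$ and a common mean
$$c_B=q^2\sum_Aw_AP(A)\,\mathbb E_P[(f-f_A)\mathbf 1_{A\cap B}].$$
Thus $\mu=\sum_Bw_Bc_B^2$, and claim 1 follows.

For claim 2, we have $f=f_B$ almost surely on each $B$. Both $\sum_Aw_A^{-1}$ and $\sum_Bw_B^{-1}$ are at most $R+q$. Two applications of the Cauchy–Schwarz inequality give
$$\sqrt{\mu(R+q)}\ge\sum_Bf_Bc_B=q^2\sum_Aw_AP(A)e_A\ge q^2\sum_Aw_Ae_A^2\ge\frac{q^2e_P(\varphi)^2}{R+q}.$$

For claim 3, let $\Omega=\mathrm{diag}(w_B)$ and $W=\|\Omega^{1/2}\Sigma\Omega^{1/2}\|_F^2$. Then
$$\mathrm{Var}(T\mid I_0)=W+2c^\top\Omega\Sigma\Omega c\le W+2\mu\sqrt W .$$
It remains to bound $\mathbb E_PW$. Write $\lambda_E=qP(E)$. For a vector $v$ indexed by the cells $B$, we have $v^\top U=\sum_{i\in I_1,j\in I_2}F(z_i,z_j)$, where $z=(x,y)$ and
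$$|F(z_1,z_2)|\le2w_{A_1}|v_{B_1}|\mathbf 1\{A_1=A_2\}.$$
Only terms that share an index are correlated. So
$$v^\top\Sigma v\le q^2\,\mathbb EF^2+q^3\,\mathbb E\big(\mathbb E[F\mid z_1]\big)^2+q^3\,\mathbb E\big(\mathbb E[F\mid z_2]\big)^2\le\sum_{A,B}4w_A^2(\lambda_A+2\lambda_A^2)\,\lambda_{A\cap B}\,v_B^2 ,$$
where the third term is bounded by the Cauchy–Schwarz inequality within $A$. Put $\xi_A=12w_A^2\max\{1,\lambda_A\}^2$. Then $0\preceq\Sigma\preceq\mathrm{diag}(\sum_A\lambda_{A\cap B}\xi_A)$, and therefore
$$W\le\sum_Bw_B^2\Big(\sum_A\lambda_{A\cap B}\xi_A\Big)^2\le\sum_B\lambda_B\sum_A\lambda_{A\cap B}\,w_B^2\xi_A^2 .$$

For $N\sim\mathrm{Bin}(q-1,p)$ and an integer $r\ge1$, shifting the index in the binomial sum gives
$$\mathbb E(1+N)^{-r}\le r!\,\mathbb E\frac1{(N+1)\cdots(N+r)}\le\frac{r!}{(qp)^r}.$$
Hence $\mathbb Ew_E^r\le r!/\max\{1,\lambda_E\}^r$, and
$$\mathbb E[w_B^2\xi_A^2]\le\sqrt{\mathbb Ew_B^4\ \mathbb E\xi_A^4}\le C/\max\{1,\lambda_B\}^2 .$$
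It follows that $\mathbb E_PW\le C\sum_B\min\{1,\lambda_B^2\}\le C\sum_B\lambda_B=Cq$. ∎

**Proof of Lemma 2.** The coordinates $j\ne\theta$ contribute the same independent factor to both laws, so we may ignore them. Each probability is then the mean of a polynomial of degree at most $N$ in $(\alpha_\theta,\beta,\gamma)$, with $\gamma=\alpha_\theta\beta$ in the null case.

Both parameter laws are invariant under changing the signs of $(\alpha_\theta,\gamma)$, and under changing the signs of $(\beta,\gamma)$. The only nonconstant invariant monomials of degree at most three are $\alpha_\theta^2$, $\beta^2$, $\gamma^2$ and $\alpha_\theta\beta\gamma$. Under both laws their means are $1/8$, $1/8$, $1/64$ and $1/64$. This proves the first claim.

In a null block, $(u_\theta,y)$ is uniform with probability $1/4$. Every outcome thus has probability at least $4^{-N-1}$, which proves the second claim. ∎

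**Proof of Lemma 3.** We may assume $|\hat f|\le1$. For the new task, reveal the masses, the active set and all the means $\alpha_{a,j}$. In an active block, $\alpha_\theta$ has law $\nu$, as it does in a null block. The revealed variables, the $n$ inputs and the labels in null blocks are therefore jointly independent of $(\theta,\mathcal D)$. The expected number of remaining labels is at most $n\eta$. So everything observed or revealed carries at most $I(\theta;\mathcal D)+n\eta$ nats about $\theta$.

Within block $a$, the functions $\chi_{a,j}=(u_j-\alpha_{a,j})/\sqrt{1-\alpha_{a,j}^2}$ are orthonormal. Using the inner product of that block, put
$$Z_j=\sum_{a\text{ active}}p_a\langle\hat f,\chi_{a,j}\rangle^2 .$$
Bessel's inequality gives $\sum_jZ_j\le\eta$. So the list $\mathcal L=\{j:Z_j>\eta/4000\}$ has at most 4000 members. Fano's inequality for lists gives
$$\Pr(\theta\in\mathcal L)\le\frac{c\log d+\log2}{\log(d/4000)}\le\frac1{4000}$$
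for small $c$ and large $d$. Thus $\mathbb EZ_\theta\le\eta/2000$.

In an active block, $\langle f,\chi_{a,\theta}\rangle^2$ equals $1/12$ with probability $1/4$, and equals $0$ otherwise. Using $(s-t)^2\ge s^2/2-t^2$, we obtain
$$\mathrm{Risk}\ge\mathbb E\sum_{a\text{ active}}p_a\langle f-\hat f,\chi_{a,\theta}\rangle^2\ge\frac{\mathbb E\ell}{96}-\frac\eta{2000}\ge\frac{\eta}{576}-\frac\eta{2000}>\frac\eta{1000}.\qquad∎$$

**Proof of Lemma 4.** The posterior of $\theta$ is uniform on the set $\mathcal J$ of coordinates that agree with all $n$ labels. The Bayes predictor is $|\mathcal J|^{-1}\sum_{j\in\mathcal J}u_j$, and its posterior risk is $1-1/|\mathcal J|$. Since $|\mathcal J|-1\sim\mathrm{Bin}(d-1,2^{-n})$, we have $\mathbb E|\mathcal J|^{-1}\le2^n/d$. ∎
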